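# A NEARLY OPTIMAL ITERATION BOUND FOR NETWORK INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a predictor-corrector interior point method solves every minimum cost network flow problem with $n$ arcs exactly in $O(n^{3/2}\log^3 n)$ iterations, whatever the costs, capacities and supplies. The method works in real arithmetic from a nearly central feasible point, which is explicit when the capacities are finite. It needs its normal equations solved only to relative accuracy $n^{-O(1)}$, and it takes its long steps along a direction read from the maximum spanning tree preconditioner. The best earlier bound in terms of $n$ known to us is $O(n^{5/2}\log^2 n)$. The proof shows that the Sonnevend curvature of the whole central path is $O(n^{3/2}\log^3 n)$. The exponent $3/2$ cannot be lowered, either for the curvature or for any method that follows the path by line segments in a wide neighborhood.

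**Key words.** Interior point method, network flows, central path, curvature, maximum spanning tree, preconditioners.

## 1. Introduction.

The work of an interior point code for the minimum cost network flow (MCNF) problem is the number of iterations times the cost of solving a system of normal equations

$$A\Theta A^\top y=r, \tag{1.1}$$

where $A$ is a node-arc incidence matrix and $\Theta$ is positive and diagonal. Júdice, Patrício, Portugal, Resende and Veiga [7] studied the second factor. They considered the final stage of the method, assuming that each variable is then either of order one or of the order of the path parameter $\mu$. They showed that the maximum spanning tree (MST) preconditioner [15] keeps (1.1) well conditioned in that stage, even under degeneracy. Their constants depend on the data, and their analysis does not say how many iterations precede the final stage.

The cost of (1.1) has since been bounded in terms of the size of the network alone [11, 18]. In this paper we determine the other factor, up to logarithms.

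Vavasis and Ye [20] gave the first iteration bound independent of costs and right-hand sides. For a network with $n$ arcs, their layered least squares method takes $O(n^{7/2}\log n)$ iterations. Monteiro and Tsuchiya [12] proved the same bound for the curvature integral of Sonnevend, Stoer and Zhao [17]. Dadush, Huiberts, Natura and Végh [4] lowered the iteration count to $O(n^{5/2}\log^2 n)$, and expected layered steps to require very high precision. Allamigeon, Dadush, Loho, Natura and Végh [3] bounded the iterations by $O(\sqrt n\log n)$ times the total number of linear pieces needed to approximate the $n$ coordinates of the path. That approach is developed further in [5, 6].

We prove the bound $O(n^{3/2}\log^3n)$, both for the curvature and for the iterations of a simple feasible method. The central path consists of stretches that behave like the final stage of [7], separated by short bends. One step along the MST crosses each stretch.

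The difficulty lies in the bends. There can be about $n^{3/2}$ of them, and the usual analysis charges about $\sqrt n$ iterations to each, which gives about $n^2$. The main point of the paper is that this factor $\sqrt n$ can be amortized away. We do so by comparing the central path with $O(\log n)$ auxiliary paths whose barrier weights vary with $\mu$. The weights come from a theorem on strong components of digraphs.

Our description of the orders of magnitude along the path is the network case of the tropical central path [2] and the max central path [3]. The stretches are polarized segments in the sense of [3], and the example showing sharpness uses the method of [2].

We close with notation and an outline. Products, quotients and logarithms of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We assume $n\ge2$ and put $L=\log n$. We write $f\lesssim g$ if $f\le n^{C}g$ for an absolute constant $C$. Section 2 states the algorithm and the results, and Section 3 treats its linear algebra. Sections 4 and 5 describe the combinatorial structure of the path. Section 6 bounds the curvature and Section 7 the iterations. The lower bound and concluding remarks are in Sections 8 and 9.

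## 2. The truncated predictor-corrector algorithm.

Let $A$ be the incidence matrix of a connected loopless digraph with $n$ arcs, with one row removed. We consider

$$\min\{c^\top x \mid Ax=b,\ x\ge0\},\qquad \max\{b^\top y\mid A^\top y+z=c,\ z\ge0\}. \tag{2.1}$$

This form includes capacities. A constraint $x_i+s_i=u_i$ becomes a new node, entered by an arc $x_i$ from the tail of $i$ and by an arc $s_i$ from its head [1]. The change is a row operation. It doubles the number of arcs and preserves the central path.

Vectors in $\ker A$ are *circulations*, and vectors in the range of $A^\top$ are *tensions*. These two spaces are orthogonal complements. We assume that a feasible pair $(x,z)>0$ exists, and parametrize the central path by the *time* $t=\log\mu$, so that $x(t)z(t)=e^t\mathbf 1$. Put

$$p=\dot x/x,\qquad q=\dot z/z=\mathbf 1-p,\qquad \rho(t)=\operatorname{dist}\big(p(t),\{0,1\}^n\big).$$

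The *Sonnevend curvature* of the path is $\int_{-\infty}^{\infty}\|pq\|^{1/2}\,dt$.

Let $\theta$ be a sufficiently small absolute constant, and let

$$\mathcal K(\theta)=\{(x,z,\mu): (x,z)>0\text{ feasible},\ \|xz/\mu-\mathbf 1\|\le\theta\}.$$

A *truncated direction* for a vector $h$ consists of a circulation $\Delta x$ and a tension $\Delta z$ with

$$\|\Delta x/x+\Delta z/z-h\|\le\theta^2. \tag{2.2}$$

An iteration starts from $(x,z,\mu)\in\mathcal K(\theta)$ and has five steps.

1. Compute a maximum spanning tree $\mathcal T$ for the weights $x/z$.
2. Compute a truncated direction for $h=-\mathbf 1$, called the *affine direction*. Let $\mathcal N$ be the set of arcs with $\Delta x_i/x_i<-1/2$, and let $\mathcal B$ be its complement.
3. Compute the *tree direction*, which is the unique circulation and tension with
$$\Delta x_k=\begin{cases}-x_k,&k\in\mathcal N\setminus\mathcal T,\\ 0,&k\in\mathcal B\setminus\mathcal T,\end{cases}\qquad \Delta z_j=\begin{cases}0,&j\in\mathcal N\cap\mathcal T,\\ -z_j,&j\in\mathcal B\cap\mathcal T.\end{cases}$$
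4. For each of the two directions, decrease $\lambda$ from 1 for as long as
$$\big(x+(1-\lambda)\Delta x,\ z+(1-\lambda)\Delta z,\ \lambda\mu\big)\in\mathcal K(2\theta).$$
Move to the end point with the smaller $\lambda$. If $\lambda=0$, this point is feasible and complementary, and the algorithm stops.
5. At the new point, take a full step along a truncated direction for $h=\mu/(xz)-\mathbf 1$.

Without step 3 this is an inexact form of the method of Mizuno, Todd and Ye [9]. As in that method, step 4 amounts to finding a root of a quartic. Step 3 costs $O(n)$ additions. It takes the place of the layered step of [20], and it resembles the spanning tree optimality test of [14].

THEOREM 2.1. *From any point of $\mathcal K(\theta)$, and for any choice of truncated directions, the algorithm stops at an optimal pair of (2.1) after $O(n^{3/2}\log^3n)$ iterations.*

THEOREM 2.2. *If (2.1) has a positive feasible pair, the Sonnevend curvature of its central path is $O(n^{3/2}\log^3n)$.*

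When all capacities are finite and positive, the usual construction supplies a starting point. Put $x=s=u/2$. Send each resulting imbalance to or from a new node, along a half-filled arc of cost greater than $\sum|c_i|$. If the original problem is feasible, these arcs are empty at every optimum. The dual slacks $2\mu/u\pm c/2$ give the products $\mu\pm cu/4$, so the point is in $\mathcal K(\theta)$ when $\mu>\|cu\|/\theta$.

## 3. Projections and the spanning tree preconditioner.

We first collect some known facts. For $x,z>0$ put $\Theta=\operatorname{diag}(x/z)$, $H=A\Theta A^\top$ and $\|h\|_{xz}^2=\sum x_iz_ih_i^2$. Let $\Pi$ be the projection onto $\{h: xh\text{ is a circulation}\}$ along $\{h: zh\text{ is a tension}\}$. It is orthogonal for $\|\cdot\|_{xz}$, and so it is symmetric on the central path. Explicitly,

$$(I-\Pi)h=\big(A^\top H^{-1}A(xh)\big)/z. \tag{3.1}$$

PROPOSITION 3.1. *For each vector $v>0$ there is a unique feasible pair with $xz=v$. It depends smoothly on $v$, and*
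$$d\log x=\Pi\,d\log v,\qquad d\log z=(I-\Pi)\,d\log v.$$

*Proof.* For existence, uniqueness and smoothness see [8]. The formulas hold because $dx$ is a circulation, $dz$ is a tension, and $d\log x+d\log z=d\log v$. □

In particular $p=\Pi\mathbf 1$, and so $\rho\le\|p\|\le\sqrt n$.

PROPOSITION 3.2. *The $(i,l)$ entries of $\Pi$ and of $I-\Pi$ are at most $\min\{x_l/x_i,\ z_l/z_i\}$ in absolute value.*

*Proof.* Let $h$ be column $l$ of $I-\Pi$. By (3.1), $xh$ is an electrical flow of value $x_l$ between the ends of $l$. Such a flow is acyclic, so $|x_ih_i|\le x_l$. Self-adjointness gives the second bound. Off the diagonal the two matrices differ only in sign, and their diagonal entries lie in $[0,1]$. □

Given a spanning tree $\mathcal T$, write $j\sim k$ when $k\notin\mathcal T$ and $j\in\mathcal T$ lies on the fundamental cycle of $k$. Every circulation $f$ and tension $g$ satisfy

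$$|f_j|\le\sum_{k:\,j\sim k}|f_k|\quad(j\in\mathcal T),\qquad |g_k|\le\sum_{j:\,j\sim k}|g_j|\quad(k\notin\mathcal T). \tag{3.2}$$

The next statement is the condition number bound for tree preconditioners; compare [7, (5.3)] and [11].

PROPOSITION 3.3. *Suppose that $\Theta_{kk}\le R\,\Theta_{jj}$ whenever $j\sim k$. Then every $h$ supported on $\mathcal T$ satisfies*
$$\|h\|_{xz}^2\le(1+n^2R)\,\|(I-\Pi)h\|_{xz}^2.$$

*Proof.* Let $M=A_{\mathcal T}\Theta_{\mathcal T}A_{\mathcal T}^\top$. By (3.2) and the Cauchy–Schwarz inequality, $H\preceq(1+n^2R)M$. With $r=A(xh)$, the two squared norms are $r^\top M^{-1}r$ and $r^\top H^{-1}r$. □

To obtain a truncated direction we route the residual through the tree, as Monteiro and O'Neal do [10]. Let $\hat y$ approximate the solution $y$ of $Hy=A(xh)$. Let $f$ be the flow on the MST with $Af=A(xh)-H\hat y$, and put

$$\Delta z=A^\top\hat y,\qquad \Delta x=xh-\Theta\Delta z-f.$$

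The left side of (2.2) is then $\|f/x\|$, which can be monitored. Proposition 3.3 with $R=1$ gives $\|f/x\|_{xz}\le\sqrt{1+n^2}\,\|y-\hat y\|_H$. Also $\|y\|_H\le\|h\|_{xz}$, and $\|h\|\le\sqrt n$ in steps 2 and 5. So a relative error of order $n^{-3/2}$ in the $H$-norm suffices.

The MST has total stretch at most $n^2$. By [19], the conjugate gradient method with preconditioner $M$ therefore reaches this accuracy in $O(n^{2/3}\log n)$ steps. The solver of [18] reaches it in nearly linear expected time.

## 4. Orders of magnitude along the central path.

Fix an optimal pair $(x^*,z^*)$. Let $G(\alpha,\beta)$ be the digraph that contains arc $i$ when $z_i^*\le e^\beta$, and the reverse of arc $i$ when $x_i^*\ge e^\alpha$. Let $S(\alpha,\beta)$ be the set of original arcs that lie on a directed cycle of $G(\alpha,\beta)$. This set shrinks as $\alpha$ increases and grows as $\beta$ increases.

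LEMMA 4.1. *Let $(x,z)$ be feasible with $xz\le e^t\mathbf 1$, and let $\alpha+\beta=t$. If $i\in S(\alpha,\beta)$, then $z_i\le2ne^\beta$. Otherwise $x_i\le2ne^\alpha$.*

*Proof.* By orthogonality, $x'^\top z'=x'^\top z^*+x^{*\top}z'$ for all feasible $x'$ and $z'$. In particular $x^\top z^*$ and $x^{*\top}z$ are at most $ne^t$.

Let $i\in S(\alpha,\beta)$. If $x_i^*\ge e^\alpha$, we are done. Otherwise push $e^\alpha$ units from $x^*$ around a simple cycle of $G(\alpha,\beta)$ through $i$. The resulting feasible $x'$ has $x_i'\ge e^\alpha$ and $x'^\top z^*\le ne^t$. Hence $e^\alpha z_i\le x'^\top z\le2ne^t$.

Let $i\notin S(\alpha,\beta)$. If $z_i^*>e^\beta$, we are done. Otherwise $i$ enters the set $U$ of nodes reachable from its head in $G(\alpha,\beta)$. Arcs leaving $U$ have $z^*>e^\beta$, and arcs entering $U$ have $x^*<e^\alpha$. Subtract $e^\beta$ from $z^*$ on the former and add it on the latter. The resulting feasible $z'$ has $z_i'\ge e^\beta$ and $x^{*\top}z'\le ne^t$. Hence $e^\beta x_i\le x^\top z'\le2ne^t$. □

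Define
$$\alpha_i(t)=\sup\{\alpha: i\in S(\alpha,t-\alpha)\},\qquad \beta_i(t)=t-\alpha_i(t).$$
Lemma 4.1, applied to the central path, shows that these numbers are finite. Both are nondecreasing in $t$. Under the hypothesis of the lemma,

$$x_i\le2ne^{\alpha_i(t)},\qquad z_i\le2ne^{\beta_i(t)}. \tag{4.1}$$

Consequently, for every feasible pair whose products $x_iz_i$ lie in $[e^t/n,\,e^t]$,

$$|\log x_i-\alpha_i(t)|\le3L,\qquad |\log z_i-\beta_i(t)|\le3L. \tag{4.2}$$

For such a pair Proposition 3.2 gives

$$|\Pi_{il}|\lesssim e^{-|\alpha_i(t)-\alpha_l(t)|}. \tag{4.3}$$

Let $\xi_1\ge\dots\ge\xi_{n_1}$ be the logarithms of the positive entries of $x^*$, and $\psi_1\le\dots\le\psi_{n_2}$ those of $z^*$. Ties are broken arbitrarily, and $n_1+n_2\le n$. Let $G_{jk}$ consist of the arcs with $z^*_i=0$, the first $j$ reverse arcs, and the first $k$ arcs with $z_i^*>0$. Let $S_{jk}$ be the set of original arcs on its directed cycles. Each $G(\alpha,\beta)$ is one of the $G_{jk}$.

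The lines $\alpha=\xi_j$ and $\beta=\psi_k$ form a grid. Its *vertical edge* $(j,k)$ is $\{\xi_j\}\times[\psi_k,\psi_{k+1}]$, where $\psi_0=-\infty$ and $\psi_{n_2+1}=\infty$. The *layer* of this edge is $\Lambda_{jk}=S_{jk}\setminus S_{j-1,k}$. Horizontal edges are defined symmetrically, with layers $S_{jk}\setminus S_{j,k-1}$. Lines and edges with different indices are regarded as different even if they coincide in the plane.

The *track* $\Gamma_i(t)=(\alpha_i(t),\beta_i(t))$ runs along the boundary of the region where $i\in S(\alpha,\beta)$. It is a monotone staircase in the grid, with at most one maximal segment on each line. Unless $\Gamma_i(t)$ is a crossing of the grid, it lies inside an edge whose layer contains $i$.

Let $\mathcal B(t)$ and $\mathcal N(t)$ be the sets of arcs whose tracks move vertically and horizontally at time $t$. We call these the two *types*. By (4.2), $x_i$ is constant up to a factor $n^{O(1)}$ along a vertical segment, and so is $z_i$ along a horizontal one.

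The crossing $(j,k)$ has position $(\xi_j,\psi_k)$ and time $\xi_j+\psi_k$. It is called an *event* unless

$$F(S_{jk})-F(S_{j-1,k})=F(S_{j,k-1})-F(S_{j-1,k-1}) \tag{4.4}$$

holds both when $F(S)$ is the indicator vector of $S$ and when $F(S)=\operatorname{rank}A_S$.

LEMMA 4.2. *Let $\delta>0$ and $t=\alpha+\beta$. Suppose that the square $[\alpha-\delta,\alpha+\delta]\times[\beta-\delta,\beta+\delta]$ contains no event. Put*
$$\begin{aligned}S_-&=S(\alpha+\delta,\beta-\delta),&S_+&=S(\alpha-\delta,\beta+\delta),\\ S_B&=S(\alpha-\delta,\beta-\delta),&S_N&=S(\alpha+\delta,\beta+\delta).\end{aligned}$$

*(i) The set $S_+\setminus S_-$ is the disjoint union of $S_B\setminus S_-\subseteq\mathcal B(t)$ and $S_N\setminus S_-\subseteq\mathcal N(t)$.*

*(ii) Every circulation supported on $S_+$ is the sum of circulations supported on $S_B$ and on $S_N$.*

*Proof.* Summing (4.4) gives $F(S_+)+F(S_-)=F(S_B)+F(S_N)$. For indicators this says that $S_+=S_B\cup S_N$ and $S_-=S_B\cap S_N$. The circulations supported on a set $S$ form a space of dimension $|S|-\operatorname{rank}A_S$, so (ii) follows by counting dimensions.

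A slightly larger square also contains no event. On that square, (4.4) shows that the indicator of $l\in S(\alpha',\beta')$ is a function of $\alpha'$ plus a function of $\beta'$. It takes only the values 0 and 1, so it depends on at most one of the variables. If $l\in S_B\setminus S_-$, that variable is $\alpha'$, and $\Gamma_l(t)$ lies in the original square. Hence $l\in\mathcal B(t)$. The other inclusion is symmetric. □

If $\Gamma_i(t)$ is the center of the square, then $i\in S_+\setminus S_-$. It follows that tracks turn only at events.

## 5. Layers of strong components.

A track may use $\Omega(n)$ lines. The next theorem shows that, on average, it uses far fewer once a small set of edges is discarded. The same set serves all the tracks. The proof represents components by random nodes, a device from dynamic graph algorithms [16].

THEOREM 5.1. *For each integer $d$ with $1\le d\le n$, one can declare $O(ndL)$ edges of the grid bad, and the others good, so that*
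$$\sum_i\nu_i=O(n^2L/d).$$
*Here $\nu_i$ is the number of lines that have a good edge whose layer contains $i$.*

*Proof.* We treat vertical edges. The argument uses only that $G_{jk}$ arises from a fixed digraph by adding initial parts of two lists of arcs, so it also applies to horizontal edges. For each arc $i$ we disregard the line, if any, at which $i$ itself is added. This changes the sum by at most $n$.

Order the nodes at random. The *root* of a node in a digraph is the first node of its strong component. When a component grows from $C$ to $C'$, its root changes with probability $1-|C|/|C'|\le\log(|C'|/|C|)$. So when one of $j,k$ is fixed and the other increases, a given node changes root at most $\log(n+1)$ times in expectation.

Split the values of $k$ into $O(n/d)$ blocks of at most $d$ consecutive integers. The *new arcs* of a block $[k_0,k_1]$ are those added at $k_0+1,\dots,k_1$. Let $g_j$ be the arc added at line $j$. For $k$ in the block, declare the edge $(j,k)$ bad if either of the following holds:

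(a) an end of $g_j$ has different roots in $G_{jk_0}$ and $G_{jk_1}$;

(b) an end of a new arc has different roots in $G_{j-1,k}$ and $G_{jk}$.

In expectation, (a) accounts for $O(dL)$ edges for each $j$, and (b) for $O(dL)$ edges for each $k$.

Now let $(j,k)$ be a good edge in the block, and let $i\in\Lambda_{jk}$. Let $r$ be the root of the component of $G_{jk}$ that contains $i$. Every cycle through $i$ uses $g_j$, so both ends of $g_j$ lie in this component. Since (a) fails, they also have root $r$ in $G_{jk_0}$ and in $G_{jk_1}$.

As $i$ is on no cycle of $G_{j-1,k}$, either $r$ does not reach the tail of $i$ in that graph, or the head of $i$ does not reach $r$. In the first case, take a simple path from $r$ to the tail of $i$ in $G_{jk}$. It stays in the component of $r$ and it uses $g_j$. No node after $g_j$ on this path is reachable from $r$ in $G_{j-1,k}$. Each of these nodes therefore has different roots in $G_{j-1,k}$ and $G_{jk}$. Since (b) fails, the part of the path after $g_j$ contains no new arc.

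It follows that $r$ reaches the tail of $i$ already in $G_{jk_0}$. It does not do so in $G_{j-1,k_0}$. These two facts determine $j$ from $i$, $r$ and the block. The second case is symmetric. Hence each choice of $i$, $r$ and the block admits at most two values of $j$.

Finally, $r$ is the root of the tail of $i$ in $G_{jk_1}$. As $j$ varies, this root takes $O(L)$ values in expectation. So the expectation of $\sum\nu_i$ is $O(n\cdot(n/d)\cdot L)$. By Markov's inequality, some order satisfies both required bounds. □

COROLLARY 5.2. *There are $O(n^{3/2}L)$ events.*

*Proof.* Fix $j$ and let $r_k=\operatorname{rank}A_{S_{jk}}-\operatorname{rank}A_{S_{j-1,k}}$. The crossing $(j,k)$ is an event exactly when $(\Lambda_{jk},r_k)\ne(\Lambda_{j,k-1},r_{k-1})$. The number $r_k$ is the rank of the columns $\Lambda_{jk}$ modulo a subspace that grows with $k$. Therefore
$$0\le r_k\le|\Lambda_{jk}|,\qquad r_{k'}\le r_k+|\Lambda_{jk'}\setminus\Lambda_{jk}|\quad(k<k').$$

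Let $Y_j$ be the union of the layers of the good edges of line $j$. Each arc belongs to $\Lambda_{jk}$ for an interval of values of $k$. Along the sequence of good edges, the layer thus changes at most $2|Y_j|$ times. Along the same sequence, the initial value of $r_k$ plus its total increase is at most $|Y_j|$. So $r_k$ also changes at most $2|Y_j|$ times.

Every other event is an end of a bad edge. Since $\sum|Y_j|\le\sum\nu_i$, the total is $O(ndL+n^2L/d)$. Take $d=\lceil\sqrt n\,\rceil$. □

## 6. The curvature of the central path.

Put $\eta_i=p_i$ for $i\in\mathcal B(t)$ and $\eta_i=q_i$ for $i\in\mathcal N(t)$. This is the logarithmic derivative of the variable that should be constant, and $\rho\le\|\eta\|$. We show first that $\eta_i$ is negligible away from events.

LEMMA 6.1. *Suppose that the square with center $\Gamma_i(t)$ and half side $\delta>0$ contains no event. Then, on the central path, $|\eta_i(t)|\lesssim e^{-\delta/2}$. Moreover $|\Pi_{il}|\lesssim e^{-\delta/2}$ for every arc $l$ that is not of the type of $i$.*

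*Proof.* We use the notation of Lemma 4.2. By Lemma 4.1 and (4.2),
$$x_l\lesssim e^{-\delta}x_i\quad(l\notin S_+),\qquad x_i\lesssim e^{-\delta}x_l\quad(l\in S_-). \tag{6.1}$$
Let $h$ be column $i$ of $\Pi$. Proposition 3.2 gives $|h_l|\le\min\{x_i/x_l,\,x_l/x_i\}$. Thus $|h_l|\lesssim e^{-\delta}$ outside $S_+\setminus S_-$.

Suppose that $i\in S_B\setminus S_-$, and put $D=S_N\setminus S_-$. The circulation $f=xh$ satisfies $|f_l|\le\min\{x_i,x_l\}$. Decompose it into cycles that conform to its signs, and delete those not contained in $S_+$. This leaves a circulation $f'$ on $S_+$ with
$$|f_l'|\le x_i,\qquad |f_l-f_l'|\lesssim e^{-\delta}x_i\qquad\text{for all }l.$$
By Lemma 4.2(ii), some circulation $f''$ on $S_N$ agrees with $f'$ on $D$. After deleting its conforming cycles that avoid $D$, we have $|f_l''|\le nx_i$ for all $l$.

The vector $f''/x$ is fixed by $\Pi$ and vanishes at $i$. It is therefore orthogonal to $h$, which gives
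$$\sum_{l\in D}h_l^2=\sum_{l\in D}(f_l-f_l')\frac{h_l}{x_l}-\sum_{l\in S_-}f_l''\frac{h_l}{x_l}\lesssim e^{-\delta}.$$
Here we used $|h_l|/x_l\le1/x_i$ in the first sum, and $|h_l|\le1$ with (6.1) in the second. So $|\Pi_{il}|\lesssim e^{-\delta/2}$ for all $l\notin S_B\setminus S_-$. When $i\in S_N\setminus S_-$, the same proof applies with $S_B$ and $S_N$ exchanged. By Lemma 4.2(i), this proves the assertion about $\Pi$.

Let $(x',z')$ be the central pair at time $t-2\delta$. By (4.2), $x'\lesssim x$ and $z'\lesssim z$. By Lemma 4.1, $z_l'\lesssim e^{-\delta}z_i$ for $l\in S_B$, and $x_l'\lesssim e^{-\delta}x_i$ for $l\notin S_B$. Since $z-z'$ is a tension and $x-x'$ is a circulation,
$$p_i=\sum_l\Pi_{il}\frac{z_l'}{z_l},\qquad q_i=\sum_l(I-\Pi)_{il}\frac{x_l'}{x_l}.$$

If $i\in\mathcal B(t)$, use the first formula. The terms with $l\in S_B$ are at most $z_l'/z_i\lesssim e^{-\delta}$ in absolute value, by Proposition 3.2. The other terms are $\lesssim e^{-\delta/2}$ by the first part of the proof. If $i\in\mathcal N(t)$, use the second formula. The terms with $l\notin S_B$ are at most $x_l'/x_i\lesssim e^{-\delta}$, and the first part again bounds the others. □

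We now introduce the auxiliary paths. Fix $d$, and take the bad edges and the numbers $\nu_i$ from Theorem 5.1. Consider the segments of the track of $i$ that lie on the lines counted by $\nu_i$. Let $J_i$ be the union of their closed time intervals. There are at most $\nu_i$ such intervals. Put
$$\omega_i(t)=e^{-\operatorname{dist}(t,J_i)},\qquad w_i(t)=\frac1n+\Big(1-\frac1n\Big)\omega_i(t),$$
with $\omega_i=0$ if $J_i$ is empty.

Let $(\tilde x(t),\tilde z(t))$ be the feasible pair with $\tilde x\tilde z=e^tw(t)$. It is locally Lipschitz in $t$ and satisfies (4.2). Let $\tilde p$ and $\tilde q$ be its logarithmic derivatives, and define $\tilde\eta$ from them using the same sets $\mathcal B(t)$ and $\mathcal N(t)$. Almost everywhere,

$$\tilde p+\tilde q=\mathbf 1+\dot w/w,\qquad \sum_iw_i\tilde p_i\tilde q_i=0. \tag{6.2}$$

Since $|\dot w|\le w$ and $1/n\le w_i\le1$, it follows that $|\tilde p_i|,|\tilde q_i|\le2n$.

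LEMMA 6.2. *The function $E_d(t)=\sum_iw_i\tilde\eta_i^2$ satisfies $\int_{-\infty}^\infty E_d\,dt=O(n^2L^2/d)$.*

*Proof.* For either type, $\tilde p_i\tilde q_i=\tilde\eta_i(1+\dot w_i/w_i-\tilde\eta_i)$. So (6.2) gives
$$E_d=\sum_i(w_i+\dot w_i)\tilde\eta_i=\sum_i\Big[\frac{\tilde\eta_i}{n}+\Big(1-\frac1n\Big)(\omega_i+\dot\omega_i)\tilde\eta_i\Big].$$
We integrate over a bounded interval. By (4.2), the integral of $\tilde\eta_i$ over any time interval within one segment of its track is at most $6L$ in absolute value. The track has at most $n$ segments, so the first term in the bracket contributes at most $6L$.

Almost everywhere on $J_i$ we have $\omega_i+\dot\omega_i=1$, so the second term contributes at most $6L\nu_i$ there. Off $J_i$, the second term is at most
$$2\Big(1-\frac1n\Big)\omega_i|\tilde\eta_i|\le\tfrac12w_i\tilde\eta_i^2+2\omega_i,$$
and the integral of $\omega_i$ off $J_i$ is at most $2\nu_i$. Hence
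$$\tfrac12\int E_d\,dt\le6nL+(6L+4)\sum_i\nu_i.$$
Apply Theorem 5.1 and let the interval grow. □

The auxiliary path may differ greatly from the central path. However, the two move alike at those orders of magnitude where the weights have not been changed.

LEMMA 6.3. *Let $t$ be a time at which $\eta$ and $\tilde\eta$ are defined, and let $\delta>0$. Suppose that $w_l=1$ and $\dot w_l=0$ for every $l$ with $|\alpha_l(t)-\alpha_i(t)|\le2\delta$. Then $|\eta_i-\tilde\eta_i|\lesssim e^{-\delta}$.*

*Proof.* Call an arc $k$ near if $|\alpha_k(t)-\alpha_i(t)|\le\delta$. Join the central pair $(x,z)$ to $(\tilde x,\tilde z)$ by the pairs with products $e^tw^\sigma$, for $0\le\sigma\le1$. Along this curve, $d\log x_k/d\sigma=\sum_l\Pi_{kl}\log w_l$. If $k$ is near, (4.3) shows that this is $\lesssim e^{-\delta}$ in absolute value.

All ratios $\tilde x_k/x_k$ and $\tilde z_k/z_k$ are $\lesssim1$ by (4.2), and for near $k$ their product is 1. Therefore
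$$|\tilde x_k/x_k-1|+|\tilde z_k/z_k-1|\lesssim e^{-\delta}\qquad(k\text{ near}).$$

Put $h=\tilde p\,\tilde x/x+\tilde q\,\tilde z/z$. Then $|h_k-1|\lesssim e^{-\delta}$ for near $k$, and $|h_k-1|\lesssim1$ for all $k$. The vector $\tilde p\tilde x$ is a circulation and $\tilde q\tilde z$ is a tension. So the projection at the central pair satisfies $\Pi h=\tilde p\,\tilde x/x$. By (4.3),
$$\Big|\tilde p_i\frac{\tilde x_i}{x_i}-p_i\Big|=\Big|\sum_k\Pi_{ik}(h_k-1)\Big|\lesssim e^{-\delta}.$$
Thus $|\tilde p_i-p_i|\lesssim e^{-\delta}$. Finally $\tilde q_i-q_i=p_i-\tilde p_i$, because $\dot w_i=0$. □

The next theorem is the amortization announced in the introduction. The pointwise bound on $\rho$ would give only $\sqrt n\,|W|$.

THEOREM 6.4. *For every set $W\subseteq\mathbb R$ of finite measure $|W|$,*
$$\int_W\rho\,dt=O\big(|W|+n^{3/2}L^3\big).$$

*Proof.* Choose $\delta=O(L)$ so large that the bounds in Lemmas 6.1 and 6.3 are at most $1/n$. For given $d$, let $U_d$ be the set of times within $3\delta$ of the time of a finite end of a bad edge. Then $|U_d|=O(ndL^2)$. We claim that

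$$\rho(t)^2\le2E_d(t)+1\qquad\text{for almost all }t\notin U_d. \tag{6.3}$$

Let $t\notin U_d$ not be the time of a crossing, and consider an arc $i$. Distances in the plane are taken in the maximum norm. If no event is within $\delta$ of $\Gamma_i(t)$, then $|\eta_i|\le1/n$ by Lemma 6.1.

Otherwise, let $l$ be any arc with $|\alpha_l(t)-\alpha_i(t)|\le2\delta$. Then $\Gamma_l(t)$ is within $3\delta$ of an event, and it lies inside an edge whose layer contains $l$. One of the two grid lines through the event is perpendicular to this edge, and it cannot meet the interior of the edge. So the edge has an end within $3\delta$ of $\Gamma_l(t)$, and the time of that end is within $3\delta$ of $t$.

As $t\notin U_d$, the edge is good. Hence $t$ is interior to $J_l$. Lemma 6.3 now applies, and gives $\eta_i^2\le2w_i\tilde\eta_i^2+2/n^2$. Summing over $i$ proves (6.3).

By (6.3), Lemma 6.2 and the Cauchy–Schwarz inequality, every set $V$ of finite measure that is disjoint from $U_d$ satisfies

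$$\int_V\rho\,dt\le|V|+O\Big(\sqrt{|V|\,n^2L^2/d}\Big). \tag{6.4}$$

Let $D$ be the least power of two with $D\ge\sqrt n$. The set $W$ is covered by $U_1$, the sets $U_{2d}\setminus U_d$ for $d=1,2,4,\dots,D/2$, and $W\setminus U_D$.

On $U_1$ we use $\rho\le\sqrt n$ and obtain $O(n^{3/2}L^2)$. On each of the $O(L)$ sets $U_{2d}\setminus U_d$, the factor $d$ cancels under the root in (6.4), and we again obtain $O(n^{3/2}L^2)$. On $W\setminus U_D$, (6.4) gives $O(|W|+n^{3/2}L^2)$. □

*Proof of Theorem 2.2.* Let $s(t)$ be the distance from $t$ to the set of event times, and let $W(\tau)=\{t:s(t)\le\tau\}$. By Corollary 5.2, $|W(\tau)|=O(n^{3/2}L\tau)$. A square with center $\Gamma_i(t)$ and half side $s(t)/3>0$ contains no event. So Lemma 6.1 gives

$$\rho(t)\le\|\eta(t)\|\lesssim e^{-s(t)/6}. \tag{6.5}$$

If there are no events at all, it gives $\eta=0$.

By the definition of $\rho$, we have $\|pq\|\le\rho(1+\rho)$. For a suitable $\tau=O(L)$, (6.5) shows that the integral of $\|pq\|^{1/2}$ outside $W(\tau)$ is $O(1)$ per event. On $W(\tau)$ the integrand is at most $1+\rho$, and Theorem 6.4 applies. □

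## 7. The number of iterations.

Let $(x,z,\mu)\in\mathcal K(\theta)$ be an iterate, and let $t=\log\mu$ be its time. Join it to the central pair by the pairs with products $\mu(xz/\mu)^\sigma$, for $0\le\sigma\le1$. Proposition 3.1 gives

$$\|x(t)/x-\mathbf 1\|+\|z(t)/z-\mathbf 1\|=O(\theta). \tag{7.1}$$

The first lemma is the usual predictor-corrector analysis, with $1+\rho$ in place of $\sqrt n$.

LEMMA 7.1. *If $\theta$ is small enough, there is a constant $c_0\in(0,1/2]$ for which the following hold.*

*(i) Step 4 decreases the time by at least $c_0/(1+\rho(t))$.*

*(ii) If $\|\eta(t)\|\le1/10$, step 2 finds the partition $(\mathcal B(t),\mathcal N(t))$.*

*(iii) Step 5 returns to $\mathcal K(\theta)$.*

*Proof.* For the affine direction put $u=-\Delta x/x$ and $v=-\Delta z/z$. Then $u+v=\mathbf 1+r$ with $\|r\|\le\theta^2$. Put $p'=p\,x(t)/x$ and $q'=q\,z(t)/z$. By (7.1), these differ from $p$ and $q$ by $O(\theta(1+\rho))$ in norm.

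The vectors $u-p'$ and $v-q'$ are orthogonal for $\|\cdot\|_{xz}$, and their sum has norm $O(\theta(1+\rho))$. Hence
$$\|u-p\|+\|v-q\|=O(\theta(1+\rho)).$$
This proves (ii), and it shows that $\|uv\|=O((1+\rho)^2)$.

After a step of length $a=1-\lambda$, the products are $xz\,(\lambda\mathbf 1-ar+a^2uv)$. The point therefore remains in $\mathcal K(2\theta)$ for $a\le c_0/(1+\rho)$, which proves (i).

In step 5, $\|h\|=O(\theta)$. By orthogonality, $\Delta x/x$ and $\Delta z/z$ have norm $O(\theta)$. The new point is thus positive, and its products differ from $\mu\mathbf 1$ by $O(\theta^2\mu)$ in norm. □

We now fix $\theta$ and turn to the long steps.

LEMMA 7.2. *There is $\tau=O(L)$ with the following property. Suppose that $s(t)>\tau$, and let $t_0$ be the largest event time below $t$. Then step 4 reaches a time at most $t_0+\tau$. If there is no event time below $t$, step 4 reaches $\lambda=0$.*

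*Proof.* Put $t_0=-\infty$ in the last case. The constants hidden in this proof do not depend on $\tau$, which is taken to be a large multiple of $L$. The types are constant on $(t_0,t]$. By (6.5) and Lemma 7.1(ii), they are given by the sets $\mathcal B,\mathcal N$ of step 2.

For $j\sim k$ put $R_{kj}(\sigma)=e^{\alpha_k(\sigma)-\alpha_j(\sigma)}$. Since $\mathcal T$ is a maximum spanning tree, (4.2) and (7.1) give $R_{kj}(t)\le n^{C_0}$ for an absolute constant $C_0\ge0$. We first prove the following statement.

(∗) *Let $\sigma\in(t_0,t]$, and suppose that $R_{kj}(\sigma)\le n^{C_0}$ for all $j\sim k$. Then $R_{kj}(\sigma)\lesssim e^{-s(\sigma)/6}$ whenever $j\sim k$ have different types.*

Work at the central pair of time $\sigma$. Let $\chi$ be the signed fundamental cycle of $k$, and put $g=x_k(\sigma)\chi/x(\sigma)$. Then $\Pi g=g$ and $\|g\|\lesssim1$. Let $P$ be the coordinate projection onto the arcs whose type differs from that of $k$. By Lemma 6.1,
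$$\|(I-\Pi)Pg\|=\|(P\Pi-\Pi P)g\|\lesssim e^{-s(\sigma)/6}.$$
The vector $Pg$ is supported on $\mathcal T$. So Proposition 3.3 gives $\|Pg\|\lesssim e^{-s(\sigma)/6}$. Entry $j$ of this vector is $\pm x_k(\sigma)/x_j(\sigma)$, and (∗) follows.

Taking $\sigma=t$, we obtain

$$R_{kj}(t)\lesssim e^{-\tau/6}\qquad(j\sim k\text{ of different types}). \tag{7.2}$$

As $\sigma$ decreases from $t$, the ratios with $k\in\mathcal B$ and $j\in\mathcal N$ are multiplied by $e^{t-\sigma}$. No other ratio increases. If there are such pairs, let $R<1$ be their largest ratio at time $t$, and put $\sigma=t+\log R$.

If $\sigma>t_0$, then (∗) applies at $\sigma$, where one of these ratios equals 1. Thus $s(\sigma)=O(L)$. The event times above $t$ are more than $\tau$ away, so $\sigma\le t_0+O(L)$. This inequality is trivial if $\sigma\le t_0$. In both cases,

$$R_{kj}(t)\lesssim e^{t_0-t}\qquad(j\sim k,\ k\in\mathcal B,\ j\in\mathcal N). \tag{7.3}$$

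When $t_0=-\infty$, this means that there are no such pairs.

We can now estimate the tree direction. Both $x_k/x_j$ and $z_j/z_k$ are $\lesssim R_{kj}(t)$. From (3.2) and (7.2),

$$|\Delta x_i|\lesssim e^{-\tau/6}x_i\quad(i\in\mathcal B),\qquad |\Delta z_i|\lesssim e^{-\tau/6}z_i\quad(i\in\mathcal N). \tag{7.4}$$

Let $(x',z')$ be the central pair at any time $\sigma\in(t_0,t)$. By (4.2), $x'\lesssim x$ and $z'\lesssim z$. Moreover $x_i'\lesssim e^{\sigma-t}x_i$ on $\mathcal N$, and $z_i'\lesssim e^{\sigma-t}z_i$ on $\mathcal B$.

The circulation $x+\Delta x-x'$ equals $-x_k'$ on $\mathcal N\setminus\mathcal T$ and $x_k-x_k'$ on $\mathcal B\setminus\mathcal T$. By (3.2) and (7.3), its value at $j\in\mathcal N\cap\mathcal T$ is $\lesssim e^{\sigma-t}x_j$ in absolute value.

Likewise, the tension $z+\Delta z-z'$ equals $-z_j'$ on $\mathcal B\cap\mathcal T$ and $z_j-z_j'$ on $\mathcal N\cap\mathcal T$. Its value at $k\in\mathcal B\setminus\mathcal T$ is $\lesssim e^{\sigma-t}z_k$ in absolute value. Letting $\sigma$ decrease to $t_0$, we conclude that

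$$|x_i+\Delta x_i|\lesssim e^{t_0-t}x_i\quad(i\in\mathcal N),\qquad |z_i+\Delta z_i|\lesssim e^{t_0-t}z_i\quad(i\in\mathcal B). \tag{7.5}$$

Let $\lambda\in(0,1]$ satisfy $\lambda\ge e^{t_0+\tau-t}$. By (7.4) and (7.5), the step multiplies one of $x_i,z_i$ by $1+\varepsilon_i$ and the other by $\lambda(1+\varepsilon_i')$, where $|\varepsilon_i|,|\varepsilon_i'|\lesssim e^{-\tau/6}$. For large $\tau=O(L)$, all these points lie in $\mathcal K(2\theta)$. □

*Proof of Theorem 2.1.* By Lemma 7.2, each interval cut out by the event times contains the start of at most one iteration with $s(t)>\tau$. There are $O(n^{3/2}L)$ such iterations.

To count the others, observe that on the central path $\ddot x-\dot x=x(\dot p-pq)$ is a circulation and $\ddot z-\dot z=-z(\dot p+pq)$ is a tension. Their orthogonality gives

$$\|\dot p\|=\|pq\|\le\rho(1+\rho). \tag{7.6}$$

So the function $1/(1+\rho)$ is 1-Lipschitz.

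An iteration that starts at $t\in W(\tau)$ passes over the interval $[t-c_0/(1+\rho(t)),\,t]$. The integral of $1+\rho$ over this interval is at least $c_0/(1+c_0)$. These intervals have disjoint interiors and lie in $W(\tau+1)$. By Theorem 6.4, there are $O(n^{3/2}L^3)$ of them. The algorithm therefore stops within the stated number of iterations, and it stops only at an optimal pair. □

## 8. Sharpness of the exponent.

For $0<\gamma<1$, the *wide neighborhood* consists of the feasible pairs with $x_iz_i\ge\gamma\,x^\top z/n$ for all $i$.

THEOREM 8.1. *Let $s\ge2$ be an integer and let $0<\gamma<1$. There is a capacitated network with $3s^2$ arcs, so that $n=6s^2$ in the form (2.1), with the following properties. Every polygonal curve in the wide neighborhood that leads from a sufficiently large duality gap to an optimal pair has at least $s^3$ vertices. The Sonnevend curvature is $\Omega(s^3)$.*

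*Proof.* Let $Q$ be large, and let $f,g,k$ range over $\{0,\dots,s-1\}$. The nodes are $o$, $v_f$ and $v_g'$, and all supplies are zero. The arcs are as follows.

| Arc | Capacity | Cost |
|---|---|---|
| $o\to v_f$, one for each $k$ | $Q^{ks^2+f}$ | $Q^{ks^2}$ |
| $v_f\to v_g'$ | $Q^{s^3}$ | $0$ |
| $v_g'\to o$, one for each $k$ | $Q^{ks^2+s}$ | $Q^{ks^2+gs}$ |

The network is strongly connected, so a positive feasible pair exists. The zero flow with zero potentials is optimal. The flow variable of an arc belongs to $S(\alpha,\beta)$ exactly when the arc lies on a directed cycle whose arcs have capacity at least $e^\alpha$ and cost at most $e^\beta$.

Measure $t$ and $\alpha$ in units of $\log Q$. For the arc $i$ from $v_f$ to $v_g'$,
$$\alpha_i(t)=\max_{k_1,k_2}\ \min\{k_1s^2+f,\ \ k_2s^2+s,\ \ t-k_1s^2,\ \ t-k_2s^2-gs\}.$$
Put $a=ks^2+f$ and $t^*=2ks^2+gs+f$, and let $|t-t^*|\le1/2$. The choice $k_1=k_2=k$ gives $a+\min\{0,t-t^*\}$. An index below $k$ gives at most $(k-1)s^2+s$. An index above $k$ gives at most $t-(k+1)s^2$. Both numbers are less than $a-1/2$. Therefore

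$$\alpha_i(t)=a+\min\{0,\,t-t^*\}\qquad(|t-t^*|\le1/2). \tag{8.1}$$

Suppose that one segment in the wide neighborhood contains points with both gaps $Q^{t^*\pm1/2}$. The gap is affine along the segment, so $x_i$ is an affine function of the gap. Interpolating the upper bounds from (4.1), we get $x_i\le4nQ^{a-1/2}$ at gap $Q^{t^*}$. The bound on $z_i$ in (4.1) gives $x_i\ge\gamma Q^a/(2n^2)$ at the same point. This is impossible if $Q>(8n^3/\gamma)^2$.

The $s^3$ values of $t^*$ are distinct integers below $2s^3$. So a curve that starts at gap at least $Q^{2s^3}$ has a vertex in each of $s^3$ disjoint open ranges of gaps.

For the curvature we return to ordinary time. By (4.2) and (8.1), if $Q$ is large, the mean of $p_i$ exceeds $1/2$ on one half of the interval around $t^*$ and is below $1/2$ on the other. So $p_i=1/2$ somewhere in the interval, and there $\varphi=\|pq\|^{1/2}\ge1/2$.

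By (7.6) and the identity $(1-2p_l)^2=1-4p_lq_l$, we have $|\dot\varphi|\le\varphi(1+2\varphi)/2$. Thus $\varphi\ge1/4$ within distance $1/2$ of that point. Each of the $s^3$ intervals contributes at least $1/8$ to the curvature. □

## 9. Concluding remarks.

Up to a factor $O(\log^3n)$, the worst-case number of iterations of feasible path following for the MCNF problem is $n^{3/2}$, and so is the worst-case Sonnevend curvature. The upper bound holds in a narrow neighborhood and the lower bound in an arbitrarily wide one. Widening the neighborhood therefore saves at most logarithmic factors in this worst case. The maximum spanning tree is all that must be added to the classical method: it preconditions the normal equations, absorbs their residuals, and supplies the long steps.

These results concern iterations in real arithmetic, and we have not studied rounding errors or bit complexity. With the solver of [18], the method uses $n^{5/2}\log^{O(1)}n$ operations in expectation. This does not improve on Orlin's combinatorial algorithm [13], and by Theorem 8.1 no method in the wide neighborhood can do so if it spends $\Omega(n)$ operations on each step. The examples behind that theorem have very large data, so they say nothing against the small iteration counts reported in [7]. Finally, our iterates are feasible. The conjecture in [7] on the dual iterates of the infeasible truncated method is a separate question and is not treated here.
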